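# Apresjan Hierarchies and Hierarchical Clustering in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most standard linkage functions generate hierarchies that contain the Apresjan hierarchy. We ask what remains of this guarantee when some unknown datapoints are outliers. For every local linkage function having the guarantee, we show that a single outlier among $n$ points can cause $n/3-1$ other points to be misplaced. We prove that every dissimilarity nevertheless admits one hierarchy with the following property: whichever $k$ points are regarded as outliers, it contains the entire Apresjan hierarchy of the remaining data, outside a set of $O(k\log 2k)$ points. No assumption is made on the number, the sizes or the nesting of the clusters. The bound becomes $O(k)$ for clusters of size at least $k$, and for clusters of any size that are disturbed by proportionally few outliers. The hierarchy is computed in cubic time and depends on no parameter.

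**Keywords**— Apresjan hierarchy, Outliers, Hierarchical Agglomerative Clustering, Linkage function.

## 1 Introduction

Let $d$ be a dissimilarity on a set $S$ of $n$ points. A subset $C$ is an *Apresjan cluster* if each of its elements is closer to all the elements of $C$ than to any other point [2]. These clusters form the *Apresjan hierarchy* of $d$. Benzécri [5] and Bryant and Berry [7] showed that this hierarchy is retained by the Hierarchical Agglomerative Clustering (HAC) algorithm with the single, complete or average linkage. Bertrand and Diatta [6] obtained a sufficient condition for arbitrary linkage functions, and verified it for seven standard ones. Dreveton *et al.* [8] characterized the update rules having the same property.

As noted in [6], the Apresjan condition is so strict that large clusters seldom satisfy it. Indeed, one stray point can deprive every nontrivial cluster of this status. One would therefore like a hierarchy to retain the Apresjan clusters that the data would have without its outliers. Since the outliers are unknown, this must hold for all subsets of the data at once, although their Apresjan hierarchies may contradict each other.

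The closest earlier results concern one partition of the data. Suppose that, after the removal of $k$ outliers, all classes of this partition are Apresjan clusters. Balcan, Blum and Vempala [3] construct a hierarchy that displays the partition up to $k$ points, provided that every class has at least $5k$ points. Balcan, Liang and Gupta [4] give a faster algorithm, which takes the noise level as an input and requires classes of more than $6k$ points. Their algorithm also tolerates a second kind of noise, not considered here. Other noise models are studied by Kushagra *et al.* [15], who assume that the noise forms no large cluster, and by Eriksson *et al.* [9], who recover the clusters of size $\Omega(\log n)$ of a balanced tree from randomly corrupted similarities. The sensitivity of particular classical methods to added points is well documented (see e.g. [12]).

We consider all the nested Apresjan clusters together, with arbitrary outliers and with no restriction on sizes. Our results are the following.

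1. From $d$ alone, we construct in time $O(n^3)$ a hierarchy $\mathcal H$ that contains the Apresjan hierarchy of $d$. For *every* set $F$ of $k\ge1$ points, $\mathcal H$ also contains the whole Apresjan hierarchy of $S\setminus F$, outside a *single* set of $O(k\log 2k)$ points.
2. A set of $O(k)$ points suffices for all the clusters of size at least $k$, together with all the clusters $C$ that are disturbed by at most $|C|/100$ of the outliers.
3. No local linkage function that retains Apresjan clusters has such a property. Already for $k=1$, its loss can be $n/3-1$.
4. For every method that retains Apresjan clusters, the loss can be at least $k$ points besides the outliers. The bound in (1) is thus optimal up to a factor $O(\log 2k)$.

Section 2 fixes the terminology. Section 3 introduces reduced ranks, which limit the number of points that outliers can influence. Section 4 constructs $\mathcal H$ and proves (1) and (2). Section 5 proves (3) and (4).

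## 2 Background

Throughout, $S$ is a set of $n\ge2$ points. The dissimilarity $d$ is symmetric, zero on the diagonal and positive elsewhere. The triangle inequality is not assumed. A *hierarchy* on $S$ is a family of nonempty subsets, any two of which are disjoint or nested, that includes $S$ and the singletons.

The HAC algorithm starts from the singletons and repeatedly merges two current clusters $A,B$ that minimize a linkage function $D(A,B)$. Following [6], any hierarchy obtained in this way is called a *$D$-linkage hierarchy*.

**Definition 2.1** (Intruders). The set of *intruders* of a nonempty subset $C$ of $S$ is
$$I(C)=\{z\in S\setminus C:\ d(x,z)\le d(x,y)\text{ for some }x,y\in C\}.$$
For $F\subsetneq S$, we write $\mathcal A_F$ for the family of nonempty sets $C\subseteq S\setminus F$ such that $I(C)\subseteq F$. For a real number $s\ge1$, we put
$$\mathcal A_{F,s}=\{C\in\mathcal A_F:\ |C|\ge s\ \text{ or }\ |I(C)|\le |C|/100\}.$$

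Thus $\mathcal A_F=\mathcal A_{F,1}$ is the Apresjan hierarchy of the restriction of $d$ to $S\setminus F$. In particular, any two of its members are disjoint or nested (cf. [2, 7]).

**Definition 2.2.** A hierarchy $\mathcal H$ *contains a family $\mathcal A$ outside a set $E$* if, for each $C\in\mathcal A$, there is $X\in\mathcal H$ such that $X\setminus E=C\setminus E$.

The same set $E$ has to serve for all clusters. This is much stronger than approximating each cluster, or each partition, separately.

**Example 2.3.** Let $n$ be even. Let $\mathcal A$ consist of the singletons and the initial segments of the sequence $1,2,\dots,n$. Define $\mathcal H$ in the same way from the sequence $2,1,4,3,\dots,n,n-1$. Every partition into members of $\mathcal A$ agrees, up to one point, with a partition into members of $\mathcal H$. However, if $\mathcal H$ contains $\mathcal A$ outside $E$, then at most one of the pairs $\{2i-1,2i\}$ avoids $E$. Hence $|E|\ge n/2-1$.

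We will use the following elementary form of the Hardy–Littlewood maximal inequality.

**Lemma 2.4.** *Let $\mathcal L$ be a family of subsets of $S$, any two of which are disjoint or nested. Let $A\subseteq S$ and $\theta>0$. The union of the sets $X\in\mathcal L$ such that $|X\cap A|\ge\theta|X|$ has at most $|A|/\theta$ points.*

*Proof.* The maximal such sets are pairwise disjoint, and each satisfies $|X|\le|X\cap A|/\theta$. □

## 3 Preliminary results

In this section and the next, we assume that distinct pairs of distinct points have distinct dissimilarities. This loses no generality. Indeed, breaking ties while preserving all strict inequalities can only shrink the sets $I(C)$, and hence can only enlarge the families $\mathcal A_{F,s}$.

Mutual neighbour ranks are a classical tool in clustering [10]. They are not sufficient here, because $k$ outliers that are close to all points shift every rank by $k$, and so hide all the small clusters. We therefore let a point disregard those of its neighbours that are already in much greater demand than itself. The definition is a recursive variant of the Hirsch index [13].

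**Definition 3.1** (Reduced rank). Put $\rho(x,x)=1$ for all $x$. For $x\ne y$, by induction on $d(x,y)$, let $h(x,y)$ be the largest integer $q\ge1$ such that at least $q$ points $w$ satisfy
$$d(x,w)<d(x,y)\quad\text{and}\quad\rho(x,w)\le2q,$$
and put
$$\rho(x,y)=1+\max\{h(x,y),h(y,x)\}.$$
For a real number $m\ge1$, let $N_m(x)=\{y\in S:\rho(x,y)\le m\}$.

The point $w=x$ shows that $q=1$ is always admissible. The function $\rho$ is symmetric and takes its values in $\{1,\dots,n\}$. For fixed $x$, the number $h(x,y)$ is nondecreasing in $d(x,y)$.

**Lemma 3.2.** *For all $x\in S$ and $m\ge1$, we have $|N_m(x)|\le m$.*

*Proof.* Suppose that $|N_m(x)|=q+1>m$, so that $q\ge1$. Let $y$ be the point of $N_m(x)$ farthest from $x$. The other $q$ points $w$ of $N_m(x)$ are closer to $x$ than $y$ is, and satisfy $\rho(x,w)\le m<q+1\le2q$. Hence $\rho(x,y)\ge q+1>m$, a contradiction. □

**Definition 3.3.** A point $x\in C$ is *crowded in $C$* if $1+h(x,y)>1.01|C|$ for some $y\in C\setminus\{x\}$. We denote by $C^\circ$ the set of points of $C$ that are not crowded in $C$.

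**Lemma 3.4.** *Let $C\in\mathcal A_F$ and $c=|C|$.*

*(i) For all $x,y\in C^\circ$, we have $\rho(x,y)\le1.01c$.*

*(ii) If $|C^\circ|\ge0.99c$, then $\rho(x,z)>0.99c$ for all $x\in C$ and $z\notin C\cup F$.*

*Proof.* Assertion (i) follows from the definitions. For (ii), note that every point of $C$ is closer to $x$ than $z$ is. If $x$ is crowded in $C$, the monotonicity of $h$ gives $\rho(x,z)>1.01c$. Otherwise, put $q=|C^\circ|$. By (i), the $q$ points $w\in C^\circ$ satisfy $\rho(x,w)\le1.01c\le2q$. Therefore $\rho(x,z)>h(x,z)\ge q\ge0.99c$. □

The next proposition bounds the number of crowded points independently of $n$. We write $\log^+t=\log_2\max\{1,t\}$.

**Proposition 3.5.** *Let $|F|=k$ and $s\ge1$. Let $B$ be the set of points that are crowded in some member of $\mathcal A_{F,s}$. Then*
$$|B|\le404\,k\,\lceil\log^+(101k/s)\rceil .$$

*Proof.* Let $x$ be crowded in $C\in\mathcal A_{F,s}$, and put $c=|C|$. Choose $y\in C$ such that $m=1+h(x,y)>1.01c$. At least $m-1$ points $w$ satisfy $d(x,w)<d(x,y)$ and $\rho(x,w)\le2m$. They all lie in $(C\setminus\{y\})\cup I(C)$, so that
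$$|I(C)\cap N_{2m}(x)|\ \ge\ m-c\ >\ m/101\ >\ c/100. \tag{1}$$
By the definition of $\mathcal A_{F,s}$, this forces $c\ge s$. As $I(C)\subseteq F$, we obtain $s<m<101k$.

Consequently, $M<m\le2M$ for one of the $\lceil\log^+(101k/s)\rceil$ numbers $M=2^js$, $j\ge0$, that are smaller than $101k$. By (1), the set $N_{4M}(x)$ contains more than $M/101$ points of $F$. By Lemma 3.2 and the symmetry of $\rho$, there are at most $4Mk$ pairs $(x',o)\in S\times F$ with $\rho(x',o)\le4M$. Each value of $M$ therefore accounts for at most $404k$ points $x$. □

## 4 A hierarchy that nearly contains the Apresjan hierarchy of every subset of the data

The construction has two stages. The first merges groups of points that share most of their neighbours, an idea that goes back to Jarvis and Patrick [14] and is also used in [4]. This stage locates each cluster only up to a constant fraction of its size. The second stage removes this error by reordering the merges according to a vote.

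**Construction 4.1** (Agglomeration). The *scales* are the numbers $1,\,1.01,\,1.01^2,\dots$, up to and including the first one that is at least $1.01n$. Start with the partition of $S$ into singletons. For each scale $m$ in increasing order, and for each $x\in S$ in turn, let
$$Q=Q_m(x)=\{y\in N_m(x):\ |N_m(x)\cap N_m(y)|\ge0.9m\}.$$
Select the current classes $Y$ such that $|Y\cap Q|\ge\frac23|Y|$, and let $R$ be their union. If at least two classes are selected and $|R\cap Q|\ge0.9m$, replace them by $R$.

The classes that occur in this process are called *nodes*. The classes merged into $R$ are its *children*, and $R$ is their *parent*. At the last scale we have $Q=S$, so $S$ is a node and the nodes form a hierarchy.

Let $Q(R)$ denote the set $Q$ used to form $R$, and put $Q(\{x\})=\{x\}$. If $R$ is formed at scale $m$, then Lemma 3.2 gives
$$|R\cap Q(R)|\ge\tfrac23|R|,\qquad 0.9m\le|R\cap Q(R)|\le m,\qquad |R|\le1.5m. \tag{2}$$
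The same lemma shows that
$$|N_m(x)\cap N_m(y)\cap N_m(z)|\ge0.8m\qquad\text{for all }y,z\in Q_m(x). \tag{3}$$

We now decompose the tree of nodes into heavy paths, as in [16]. A child is *heavy* if it holds more than half of the points of its parent. A *spine* is a maximal sequence $R_1\subset\dots\subset R_t$ of non-singleton nodes, each of which is a heavy child of the next. Its *top* is $R_t$. Its *atoms* are those children of the $R_i$ that do not belong to the spine.

Every non-singleton node lies on exactly one spine. The atoms of a spine partition its top, and each atom is either a singleton or the top of another spine. The *weight* of a set of atoms is the total number of their points.

**Construction 4.2** (Reordering). Let $Y,Z$ be distinct atoms of a spine, and let $V$ be the smaller of their parents. We say that $Y$ *beats* $Z$ if more than half of the triples $(v,y,z)\in V\times Y\times Z$ satisfy $d(v,y)<d(v,z)$. If exactly half do, the winner is chosen arbitrarily.

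A linear order of the atoms is *settled* if, for every atom $Y$ and every nonempty interval $J$ of atoms, the following conditions hold:

- if $J$ immediately follows $Y$, the atoms of $J$ that beat $Y$ carry less than $2/3$ of the weight of $J$;
- if $J$ immediately precedes $Y$, the atoms of $J$ beaten by $Y$ carry less than $2/3$ of the weight of $J$.

Choose a settled order on each spine. The family $\mathcal H$ consists of the singletons and of the unions of the nonempty initial segments of these orders.

Settled orders are a weighted relaxation of the local median orders of a tournament [11].

**Proposition 4.3.** *Settled orders exist, $\mathcal H$ is a binary hierarchy on $S$, and $\mathcal H$ can be computed in $O(n^3)$ operations.*

*Proof.* Each value of $h$ is obtained by counting in $O(n)$ operations. A step of Construction 4.1 at scale $m$ costs $O(n+m^2)$, and the scales grow geometrically, so this construction costs $O(n^3)$. Two distinct points lie in distinct atoms of exactly one spine, so all the votes also cost $O(n^3)$.

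Consider a spine with $p$ atoms, in any order. Let $\Phi$ be the sum of $|Y||Z|$ over the pairs in which $Y$ precedes and beats $Z$. If $Y$ and an interval $J$ of $\ell$ atoms violate one of the two conditions, move $Y$ to the other side of $J$. This increases $\Phi$ by at least $\ell/3$. The sum of $\Phi$ over all spines never exceeds $\binom n2$. The process thus ends with settled orders, and the lengths $\ell$ of all the moves add up to $O(n^2)$.

To find violations, store the two relevant weights for each ordered pair of positions, namely the position of $Y$ and the far end of $J$, and keep a list of the violating pairs. A move affects only the pairs having a position among the $\ell+1$ modified ones. These entries are updated by running sums in $O(p\ell)$ operations. The total cost is therefore $O(n^3)$.

Finally, the initial segments join the atoms of each spine one at a time, until its top is obtained. Hence $\mathcal H$ is a binary hierarchy. □

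**Lemma 4.4.** *Suppose that the atoms of a spine are divided into positive, negative and neutral atoms, and that every positive atom beats every negative one. In a settled order, consider an interval that begins with a negative atom and ends with a positive atom. Then the neutral atoms carry at least $1/5$ of its weight.*

*Proof.* Disregarding neutral atoms, split the interval into maximal runs of atoms of equal sign. Pair each negative run with the positive run that follows it. For one such pair, let $a$ and $b$ be the weights of the negative and of the positive run. Let $g$ be the neutral weight in the smallest interval containing both runs.

Apply the first condition of Construction 4.2 to the last atom of the negative run, with $J$ extending to the end of the positive run. It gives $b<\frac23(b+g)$, that is, $b<2g$. The second condition, applied to the first atom of the positive run, gives likewise $a<2g$. Hence $a+b<4g$. The intervals attached to the different pairs are disjoint and cover all the non-neutral atoms, so the result follows by summation. □

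We now fix $F$ and $s$, put $k=|F|$, and take $B$ from Proposition 3.5. The following sets are used only in the analysis.

- $E_1$ is the union of $B$ and of the nodes $R$ such that $|R\cap F|\ge|R|/3$.
- $E_2$ is the union of the nodes $R$ such that $|R\cap E_1|\ge|R|/10$. A node is *sound* if it is not contained in $E_2$.
- $E_3$ is the union of the clusters $C\in\mathcal A_F$ such that $|C\cap E_2|\ge|C|/100$.
- $E_4$ is the union, over the spines with a sound top, of the intervals of atoms in which the unsound atoms carry at least $1/5$ of the weight.

Since singletons are nodes, $F\subseteq E_1\subseteq E_2$. A sound node has less than a tenth of its points in $E_1$. We put $E=E_2\cup E_3\cup E_4$.

**Lemma 4.5.** *We have $|E|\le1110\,(3k+|B|)$.*

*Proof.* Lemma 2.4 gives $|E_1|\le3k+|B|$, $|E_2|\le10|E_1|$ and $|E_3|\le100|E_2|$.

The unsound atoms of the spines with a sound top are pairwise disjoint. Indeed, suppose that $Y'\subsetneq Y$ are two of them. As $Y$ is not a heavy child, the spine having $Y'$ as an atom has its top in $Y\subseteq E_2$, a contradiction. These atoms thus have total weight at most $|E_2|$.

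From a family of intervals, one can extract a subfamily with the same union that covers no atom more than twice. Hence $|E_4|\le2\cdot5\,|E_2|$, and $|E|\le111|E_2|$. □

In the next three lemmas, $C$ is a member of $\mathcal A_{F,s}$ such that $C\not\subseteq E$ and $c=|C|\ge2$. We write $O=S\setminus(C\cup F)$. Since $C\not\subseteq E_3$ and $B\subseteq E_1$, we have
$$|C\cap E_2|<0.01c,\qquad C\setminus E_1\subseteq C^\circ,\qquad|C^\circ|>0.99c. \tag{4}$$
In particular, both parts of Lemma 3.4 apply.

Let $m^*$ be the first scale that is at least $1.01c$, so that $m^*<1.0201c$. A node is *early* if it is a singleton or is formed at a scale $m\le0.99c$. It is *critical* if it is formed at a scale $m$ with $0.99c<m\le m^*$. By (2), a node $R$ that is not early satisfies $|R\cap Q(R)|>0.89c$.

**Lemma 4.6.** *If $R$ is early, then $R\setminus E_1$ is contained in $C$ or in $O$.*

*Proof.* We first show that, if $R$ is early and $|R\cap F|<|R|/3$, then $Q(R)$ does not meet both $C$ and $O$. This is clear for a singleton. Otherwise, let $Q(R)=Q_m(x)$, and suppose that this set contains $y\in C$ and $z\in O$. By Lemma 3.4(ii), $N_m(y)$ avoids $O$ and $N_m(z)$ avoids $C$. So, by (3), $N_m(x)$ contains at least $0.8m$ points of $F$. It also contains at least $0.9m$ points of $R$, and it has at most $m$ points. Hence $|R\cap F|\ge0.7m>|R|/3$, a contradiction.

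Now let $u\in R\setminus E_1$. Consider the nodes $\{u\}=R_0\subset R_1\subset\dots\subset R_t=R$, each a child of the next. They are all early. Since $u\notin E_1$, each has less than a third of its points in $F$, so each set $Q(R_i)$ meets exactly one of $C$ and $O$.

Both $Q(R_i)$ and $Q(R_{i+1})$ contain at least two thirds of $R_i$, so they share a point outside $F$. All the sets $Q(R_i)$ therefore meet the same one of $C$ and $O$. Thus $u$ belongs to the one met by $Q(R)$, which does not depend on $u$. □

A sound early node $R$ is called *inner* if $R\setminus E_1\subseteq C$, and *outer* if $R\setminus E_1\subseteq O$. An inner node has more than $9/10$ of its points in $C^\circ$, and an outer node has more than $9/10$ of its points in $O$. Every early node that meets $C\setminus E_2$ is inner. A critical node $R$ is called *central* if $Q(R)$ meets $C^\circ$.

**Lemma 4.7.**

*(i) Every child of a central node is early or central.*

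*(ii) Every central node $R$ satisfies $|R\setminus C^\circ|<0.22c$. Consequently, $0.89c<|R|<1.22c$, and more than $3/4$ of the points of $R$ lie in $C^\circ$.*

*(iii) Some inner or central node contains $C\setminus E_2$.*

*Proof.* For $y\in C^\circ$, we have $C^\circ\subseteq N_{m^*}(y)$ by Lemma 3.4(i). Lemma 3.2 and (4) then give
$$|N_{m^*}(y)\setminus C^\circ|<0.031c. \tag{5}$$
Let $U$ be the set of points $z$ such that $|N_{m^*}(z)\cap C^\circ|\ge c/2$. Summing (5) over $y\in C^\circ$, we obtain
$$|U\setminus C^\circ|<0.062c. \tag{6}$$
If $R$ is central, then $Q(R)\subseteq U$. To see this, choose $y\in Q(R)\cap C^\circ$. For every $z\in Q(R)$, (3) and (5) show that $N_{m^*}(z)$ contains at least $0.8\cdot0.99c-0.031c>c/2$ points of $C^\circ$.

(i) A child of a central node is early or critical, and has at least two thirds of its points in $U$. Let $R'$ be a critical node that is not central. The set $R'\cap Q(R')$ avoids $C^\circ$ and has more than $0.89c$ points. By (6), more than $9/10$ of them lie outside $U$. By (2), it follows that $|R'\setminus U|>0.6|R'|$. So $R'$ is not a child of a central node.

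(ii) By repeated use of (i), $R$ is a disjoint union of early nodes $Y$, each of which is a child of a central node. Each of them therefore satisfies $|Y\cap U|\ge\frac23|Y|$.

If $Y$ is inner, then $|Y\setminus C^\circ|\le|Y\cap C^\circ|/9$. These nodes contribute at most $c/9$ points to $R\setminus C^\circ$. If $Y$ is not inner, it avoids $C\setminus E_2$, so that
$$Y\cap U\subseteq(U\setminus C^\circ)\cup(C\cap E_2).$$
By (4) and (6), these nodes have at most $\frac32(0.062+0.01)c=0.108c$ points in all. Since $1/9+0.108<0.22$ and $0.22/0.89<1/4$, assertion (ii) follows.

(iii) Consider the step of Construction 4.1 with scale $m^*$ and some $x\in C^\circ$. Since $|C^\circ|>0.99c>0.9m^*$, Lemma 3.4(i) gives $C^\circ\subseteq Q_{m^*}(x)$.

Let $u\in C\setminus E_2$. The largest early node containing $u$ is inner. An inner or central node has more than $3/4$ of its points in $C^\circ$, so its parent, if critical, is central. By induction, the class containing $u$ just before the step is inner or central. It is therefore selected at this step.

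The selected classes thus cover $C\setminus E_2$, which is a subset of $Q_{m^*}(x)$ with more than $0.9m^*$ points. If only one class is selected, it is the required node. Otherwise, the selected classes are merged into a central node. □

Let $X$ be a node given by Lemma 4.7(iii). It is not a singleton, since $|C\setminus E_2|>1$. Its spine has a sound top. We call an atom of this spine *neutral* if it is unsound, *positive* if it meets $C\setminus E_2$, and *negative* otherwise.

**Lemma 4.8.** *Every positive atom is inner and beats every negative atom.*

*Proof.* All the nodes contained in $X$ are early or central, by Lemma 4.7(i). If one of them is central, then so is $X$. By Lemma 4.7(ii), that node holds more than half of $X$, so it lies on the spine of $X$. Hence all atoms contained in $X$ are early. A positive atom meets $X$, so it is contained in $X$. It is therefore early, and thus inner.

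Let $Z$ be a negative atom. We claim that more than $0.88|Z|$ of its points lie in $O$. If $Z$ is early, then it is outer and the claim holds. Otherwise $|Z|>0.89c$, and (4) gives $|Z\cap C|<0.01c<0.012|Z|$. Moreover $|Z\cap F|<0.1|Z|$, since $Z$ is sound. This proves the claim.

Let $Y$ be a positive atom, and let $V$ be the smaller of the parents of $Y$ and $Z$. Then $V$ is a sound node of the spine, and $V\subseteq X$. We show that $V$ is not outer. This is clear if $X$ is inner. Suppose that $X$ is central and that $V$ is outer. By Lemma 4.6, the largest early node $V'$ containing $V$ is also outer. As it lies on the spine below $X$, it is the heavy child of a central node. Hence
$$|V'\cap O|>0.9\cdot0.89c/2>0.22c,$$
which contradicts Lemma 4.7(ii).

So $V$ is inner or central, and more than $3/4$ of its points lie in $C$. The proportion of the triples of $V\times Y\times Z$ that belong to $C\times C\times O$ thus exceeds $0.75\cdot0.9\cdot0.88>1/2$. As $I(C)\subseteq F$, each such triple $(v,y,z)$ satisfies $d(v,y)<d(v,z)$. Therefore $Y$ beats $Z$. □

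We can now prove the main result.

**Theorem 4.9.** *Let $d$ be any dissimilarity on a set $S$ of $n$ points. One can compute from $d$ alone, in $O(n^3)$ operations, a binary hierarchy $\mathcal H$ with the following property. For every subset $F\subsetneq S$, of size $k$, and every $s\ge1$, there is a set $E\supseteq F$ such that $\mathcal H$ contains $\mathcal A_{F,s}$ outside $E$ and*
$$|E|\ \le\ 1110\,k\,\bigl(3+404\,\lceil\log^+(101k/s)\rceil\bigr).$$

*Proof.* Take $\mathcal H$ and $E$ as above. The running time is given by Proposition 4.3. The bound on $|E|$ follows from Lemma 4.5 and Proposition 3.5.

Let $C\in\mathcal A_{F,s}$. If $C\subseteq E$ or $|C|=1$, then any singleton contained in $C$ agrees with $C$ outside $E$. Otherwise, Lemmas 4.6 to 4.8 apply. Every point of $C\setminus E$ lies in a positive atom that is not contained in $E$. Let $Y$ be the last such atom in the settled order. Let $P\in\mathcal H$ be the union of the atoms up to and including $Y$. Then $C\setminus E\subseteq P$.

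No negative atom precedes $Y$, for otherwise Lemmas 4.4 and 4.8 would give $Y\subseteq E_4$. Each atom in $P$ is therefore either neutral, and then contained in $E_2$, or inner, and then contained in $C\cup E_1$. Hence $P\setminus E\subseteq C$, and $P\setminus E=C\setminus E$. □

**Corollary 4.10.** *The hierarchy $\mathcal H$ contains the Apresjan hierarchy of $d$. Moreover, for every set $F\subsetneq S$ of $k\ge1$ points, the following assertions hold with absolute constants.*

*(i) $\mathcal H$ contains the whole Apresjan hierarchy of $S\setminus F$ outside a set of $O(k\log2k)$ points.*

*(ii) $\mathcal H$ contains $\mathcal A_{F,k}$, and hence all the Apresjan clusters of $S\setminus F$ of size at least $k$, outside a set of $O(k)$ points.*

*(iii) $\mathcal H$ contains all the Apresjan clusters $C$ of $S\setminus F$ with $|I(C)|\le|C|/100$, outside a set of at most $3330k$ points.*

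*Proof.* Apply Theorem 4.9 with $F=\emptyset$ for the first assertion. For the others, take $s=1$, $s=k$ and $s=101k$ respectively. □

**Remark 4.11.** Bertrand and Diatta [6] mention dissimilarities that are close to an ultrametric only on a large part of the data. Suppose that $d$ is an ultrametric on some unknown subset of $n-k$ points. The balls of this ultrametric are Apresjan clusters of that subset. By Corollary 4.10(i), $\mathcal H$ recovers all of them outside $O(k\log2k)$ points, whatever the remaining dissimilarities may be.

## 5 Linkage functions that retain the Apresjan hierarchy are defeated by a single outlier

We call a linkage function $D$ *local* if $D(A,B)$ depends only on the restriction of $d$ to $A\cup B$, on the sets $A$ and $B$, and possibly on the merges that formed them (compare [1]). The seven linkage functions of [6, Theorem 5.3] are local and retain the Apresjan hierarchy. They are the single, complete, median, average, weighted average, Hausdorff and minimax linkages. The proof below rests on Condorcet's cyclic preferences.

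**Theorem 5.1.** *Let $D$ be a local linkage function such that, for every dissimilarity, each $D$-linkage hierarchy contains the Apresjan hierarchy. For every $m\ge2$, there exist a metric on a set of $3m$ points, a point $o$, a cluster $C\in\mathcal A_{\{o\}}$ and a $D$-linkage hierarchy, each member of which differs from $C$ in at least $m-1$ points other than $o$.*

*Proof.* Consider $m+1$ disjoint groups $X,Y_0,\dots,Y_{m-1}$ of $m$ points each, where $X=\{x_0,\dots,x_{m-1}\}$. Indices are taken modulo $m$. Put $d=2$ between distinct points of a group, $d=4$ between distinct groups $Y_i$ and $Y_j$, and
$$d(x_i,y)=3+\frac{(i-j)\bmod m}{m}\qquad\text{for }y\in Y_j.$$
All nonzero values lie in $[2,4]$, so $d$ is a metric.

Run the HAC algorithm. Every group is an Apresjan cluster, and so belongs to the resulting hierarchy. The first merge involving two different groups therefore joins two complete groups. Take any three groups that include these two, and keep only the merges made within them up to this one. By locality, these merges form the beginning of a valid run on the union of the three groups.

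Suppose that the two groups are $Y_i$ and $Y_j$. On $X\cup Y_i\cup Y_j$, change all the dissimilarities between $X$ and $Y_j$ to $4$. Then $X\cup Y_i$ is an Apresjan cluster. Replay the same merges. The only linkage values that may have changed are those between a subset of $X$ and a subset of $Y_j$. No such pair can be minimal during the replay, since merging it would prevent $X\cup Y_i$ from being formed. The replay is thus a valid run. But it forms $Y_i\cup Y_j$, which also prevents $X\cup Y_i$ from being formed. This contradicts the hypothesis on $D$.

The two groups are therefore $X$ and some $Y_j$. On the set $X\cup Y_j\cup Y_{j+1}$, we obtain a $D$-linkage hierarchy containing $X\cup Y_j$. Put $o=x_j$ and $C=(X\setminus\{o\})\cup Y_{j+1}$. Every $x_i$ with $i\ne j$ is closer to $Y_{j+1}$ than to $Y_j$, and the points of $Y_{j+1}$ are closer to $X$ than to $Y_j$. Hence $C\in\mathcal A_{\{o\}}$.

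A member of the hierarchy is contained in $X\cup Y_j$, is disjoint from it, or contains it. Accordingly, it misses $Y_{j+1}$, misses $X\setminus\{o\}$, or includes $Y_j$. In each case it differs from $C$ in at least $m-1$ points other than $o$. □

In the setting of [4], only the outliers are misplaced. This cannot be achieved for the whole Apresjan hierarchy by any method.

**Counter-example 5.2** (At least $k$ further points may be lost). Take four groups $G_1,G_2,G_3,G_4$ of $k$ points each. Distinct points of a group are at dissimilarity $1$. Between groups, use the distances between the numbers $0,2,5,9$. The four groups and $G_1\cup G_2$ are Apresjan clusters. Moreover, $G_2\cup G_3\in\mathcal A_{G_1}$ and $G_3\cup G_4\in\mathcal A_{G_2}$.

Consider a hierarchy that contains the Apresjan hierarchy. Suppose that, both for $F=G_1$ and for $F=G_2$, it contains $\mathcal A_F$ outside a set having fewer than $k$ points not in $F$. Then it has a member that meets $G_2$ and $G_3$ but does not contain $G_4$. This member must contain $G_1\cup G_2\cup G_3$. It also has a member that meets $G_3$ and $G_4$ but does not contain $G_1$. This one must contain $G_3\cup G_4$. These two members are neither disjoint nor nested, a contradiction.

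## 6 Final remarks

The inclusion of the Apresjan hierarchy can be made stable under arbitrary outliers, with a loss that does not depend on the size of the dataset. By Theorem 5.1, the HAC algorithm cannot achieve this with a local linkage function. Our construction avoids the obstruction by using information from outside the clusters being merged. Like the Apresjan hierarchy itself, it needs only the ordering of the dissimilarities.

Two points remain unsettled. First, we do not know whether the logarithm in Corollary 4.10(i) is necessary. It arises only in Proposition 3.5, where the same outliers may crowd different points at different scales. Second, we have not tried to optimize the constants. They are far larger than those obtained in [3, 4] for one partition with large classes, and it would be useful to know how far they can be reduced.
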